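\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dto}{\xrightarrow{d}}

\title{Least Absolute Deviations for Sinusoidal Models:\\ Necessary and Sufficient Conditions for Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the least absolute deviations (LAD) estimators of the frequencies of $p$ sinusoids are asymptotically normal. The fit is unconstrained, the errors need no moments, and the true parameters may vary arbitrarily with the sample size $n$. The estimators are $n$-consistent and asymptotically normal, with the variances given by linearization, if and only if two deterministic conditions hold. Each standard error must be negligible compared with $1/n$ and with the adjacent frequency gaps. In addition, for each $k$, the standardized distance from the signal to the sums of $p-k$ sinusoids must exceed $\sqrt{2k\log n}$ by a diverging amount. We also obtain limit laws when the frequencies are too close to be resolved. For equally spaced cosines of unit amplitude, normality ends exactly at the spacing $n^{-1-1/(4p-2)}$, where the limit is the set of roots of an explicit random polynomial. For fixed parameters, the results remove the moment and compactness assumptions of Naik and Kundu and correct their limiting covariance.
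\end{abstract}

\section{Introduction}

A basic task in signal processing is to estimate periodic components from a noisy record
\[
y_t=s_t(\eta^0)+\varepsilon_t,\qquad
s_t(\eta)=\sum_{j=1}^p\bigl(A_j\sin(\theta_jt)+B_j\cos(\theta_jt)\bigr),\qquad t=1,\dots,n,
\]
where $\eta=(A_j,B_j,\theta_j)_{j\le p}$. When the errors have heavy tails, a natural choice is to minimize
\[
Q_n(\eta)=\frac1n\sum_{t=1}^n|y_t-s_t(\eta)|.
\]

The limit theory of least squares in this model is classical \cite{Walker,Hannan}, and Hannan and Quinn \cite{HQ} extended it to frequency gaps of order $1/n$. For LAD, asymptotic normality was studied by Kim, Kim and Choi \cite{KKC} and by Li and Song \cite{LS}; see also \cite{Li}. Roy, Mitra and Archak \cite{RMA} treated two-dimensional signals. Most recently, Naik and Kundu \cite{NK} stated strong consistency and asymptotic normality for fixed parameters, with amplitudes in a compact set and, for consistency, $\E|\varepsilon_t|<\infty$.

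Gaps smaller than $1/n$ have mainly been studied through Cram\'er--Rao bounds \cite{Lee,Smith} and stability under bounded noise \cite{BGY,HLW}. In particular, Batenkov, Goldman and Yomdin \cite{BGY} found the minimax error rates for a cluster of $\ell$ frequencies with spacing $\Delta/n$, at noise levels below order $\Delta^{2\ell-1}$. It is also well known that a weak sinusoid can be lost to a noise peak \cite{RB}. We know of no limit theorem for the global LAD fit with gaps $o(1/n)$, and of no characterization of when its normal approximation is valid.

This paper gives such a characterization for every sequence of true parameters (Theorem~\ref{thm:normal}). Frequencies may approach each other, $0$ or $\pi$ at any rates, and amplitudes may vanish or diverge. We also characterize when the fitted signal has the parametric rate (Theorem~\ref{thm:rate}), and give a limit theorem that continues past the resolution limit (Theorem~\ref{thm:limit}). The main tool is an exact identity that maps the model into its tangent space.

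Section~\ref{sec:back} states the results and Section~\ref{sec:method} develops the identity. Section~\ref{sec:ex} evaluates the conditions in examples, and Section~\ref{sec:conc} discusses what remains open. The theorems are proved in the Appendix.

\section{Background}\label{sec:back}

\subsection{Model and Assumptions}

The order $p$ is fixed and known. The parameter space is
\[
\Theta=\{\eta:\ A_j,B_j\in\R,\ 0\le\theta_1\le\dots\le\theta_p\le\pi\}.
\]
The true value $\eta^0$ may depend on $n$. We require only that
\[
0<\theta_1^0<\dots<\theta_p^0<\pi,\qquad \rho_j:=\bigl((A_j^0)^2+(B_j^0)^2\bigr)^{1/2}>0.
\]
The infimum of $Q_n$ need not be attained. An \emph{LAD estimator} is therefore any measurable $\hat\eta\in\Theta$ with $Q_n(\hat\eta)\le\inf_\Theta Q_n+o(1/n)$, the tolerance being deterministic. This includes exact minimizers whenever they exist. Each result below holds for each such estimator.

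The errors are i.i.d.\ with a fixed distribution function $F$. We use two conditions as $x\to0$, in which $f>0$ is a constant:
\begin{align}
F(x)&=\tfrac12+fx+o(|x|),\tag{E1}\\
F(x)&=\tfrac12+fx+O\bigl(|x|/\sqrt{\log(1/|x|)}\bigr).\tag{E2}
\end{align}
For example, (E2) holds if the median is zero and the density is positive and H\"older continuous there. Nothing is assumed about the tails. Put
\[
\sigma=\frac1{2f},\qquad \xi=(\operatorname{sgn}\varepsilon_t)_{t\le n},\qquad s^0=s(\eta^0),\qquad \hat h=s(\hat\eta)-s^0.
\]
Norms and inner products on $\R^n$ are Euclidean and are not normalized. Thus $\|\hat h\|=O_P(1)$ is the parametric rate.

\subsection{Detection and Resolution}

Let $J$ be the $n\times3p$ Jacobian of $s$ at $\eta^0$, which has full rank for $n\ge4p$. Let $T$ be its column space and $P$ the orthogonal projection onto $T$. Write $v_j^2$ for the diagonal entry of $(J^\top J)^{-1}$ belonging to $\theta_j$, and $a_j^2$ for the sum of those belonging to $A_j$ and $B_j$.

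For $g=Jd\in T$, let $w(g)\in\R^p$ consist of the frequency entries of $d$. The linear functional $w_j$ has norm $v_j$ on $T$. Similarly, the $j$th amplitude pair of $d$ has length at most $a_j\|g\|$.

With $\theta_0^0=0$ and $\theta_{p+1}^0=\pi$, define
\[
\delta_j=\min\{1/n,\ \theta_j^0-\theta_{j-1}^0,\ \theta_{j+1}^0-\theta_j^0\},
\]
\[
D_k=\inf\{\|s-s^0\|:\ s\text{ is a sum of }p-k\text{ sinusoids}\}.
\]
The detection and resolution conditions are
\begin{align}
D_k/\sigma-\sqrt{2k\log n}&\to+\infty\qquad(k=1,\dots,p),\tag{D}\\
v_j/\delta_j&\to0\qquad\quad\ (j=1,\dots,p).\tag{R}
\end{align}
The comparison in (R) is a familiar resolution criterion \cite{Lee,Smith}. When only (E1) is assumed, we replace (D) by
\begin{equation}
\liminf_{n\to\infty}\frac{D_k}{\sigma\sqrt{2k\log n}}>1\qquad(k=1,\dots,p).\tag{D+}
\end{equation}

\subsection{Consistency of the LAD Estimator}

\begin{theorem}[Strong Consistency]\label{thm:cons}
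If $F(-x)<\frac12<F(x)$ for all $x>0$, then $\|\hat h\|=o(\sqrt n)$ almost surely. If in addition $\eta^0$ is fixed, then almost surely
\[
|\hat A_j-A_j^0|+|\hat B_j-B_j^0|+n|\hat\theta_j-\theta_j^0|=O(n^{-1/2}\|\hat h\|)\to0.
\]
Under (E1), $\|\hat h\|=O(\sqrt{\log n})$ almost surely, for every sequence $\eta^0$.
\end{theorem}

\begin{theorem}[Parametric Rate]\label{thm:rate}
Under (E2), the following are equivalent:
\begin{enumerate}
\item[(i)] $\|\hat h\|=O_P(1)$;
\item[(ii)] $n\min_k|\hat\theta_j-\theta_k^0|=O_P(1)$ for every $j$;
\item[(iii)] condition (D) holds.
\end{enumerate}
Under (E1), condition (D+) implies (i) and (ii).
\end{theorem}

Both proofs are in the Appendix.

\subsection{Asymptotic Normality of the LAD Estimator}

Our main result is the following.

\begin{theorem}[Asymptotic Normality]\label{thm:normal}
Assume (E2). Then
\begin{equation}\label{eq:normal}
n(\hat\theta_j-\theta_j^0)=O_P(1)\quad\text{and}\quad
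\frac{\hat\theta_j-\theta_j^0}{\sigma v_j}\dto\mathcal N(0,1)\qquad(j=1,\dots,p)
\end{equation}
if and only if (D) and (R) hold. Under (E1), conditions (D+) and (R) imply \eqref{eq:normal}.

Under either set of sufficient conditions,
\[
\|\hat h-\sigma P\xi\|=o_P(1),\qquad
\hat\theta_j-\theta_j^0=\sigma w_j(P\xi)+o_P(v_j),
\]
and $4fn\{Q_n(\eta^0)-Q_n(\hat\eta)\}\dto\chi^2_{3p}$. If moreover
\[
\beta:=n^{3/2}\sum_jv_j(a_j+n\rho_jv_j)\to0,
\]
then
\begin{equation}\label{eq:joint}
(J^\top J)^{1/2}(\hat\eta-\eta^0)\dto\mathcal N(0,\sigma^2I_{3p}).
\end{equation}
\end{theorem}

The proof is in the Appendix. For fixed $\eta^0$, conditions (D+), (R) and $\beta\to0$ hold automatically (Corollary~\ref{cor:fixed}).

\subsection{Extension to Unresolved Frequencies}

When (R) fails, we describe the estimated frequencies as the roots of a polynomial. Put $x_j=\cos\theta_j^0$ and
\[
q(x)=\prod_{j=1}^p(x-x_j),\qquad q_j(x)=\frac{q(x)}{x-x_j},\qquad
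q_w=q+\sum_{j=1}^pw_j\sin(\theta_j^0)\,q_j .
\]
Every real monic polynomial of degree $p$ equals $q_w$ for exactly one $w\in\R^p$, determined by
\begin{equation}\label{eq:w}
w_j\sin\theta_j^0=q_w(x_j)/q_j(x_j).
\end{equation}
Let
\[
\mathcal H=\{g\in T:\ \text{all roots of }q_{w(g)}\text{ lie in }[-1,1]\}.
\]
This set is closed and contains $0$. Let $\Pi_{\mathcal H}$ be a measurable nearest-point map onto it.

\begin{theorem}[Limit Law Without Resolution]\label{thm:limit}
Assume (E2) and (D), or (E1) and (D+), and suppose that $nv_j\to0$ for all $j$. Then there is a random $\hat g\in\mathcal H$ such that $\cos\hat\theta_1,\dots,\cos\hat\theta_p$ are exactly the roots of $q_{w(\hat g)}$, and
\[
\|\hat h-\hat g\|=o_P(1),\qquad \|\hat g-\Pi_{\mathcal H}(\sigma P\xi)\|=o_P(1).
\]
In any orthonormal coordinates on $T$, we have $P\xi\dto Y\sim\mathcal N(0,I_{3p})$. Every subsequence has a further subsequence along which the distance function of $\mathcal H$ converges to that of a closed set $\mathcal H_\infty$, and then $\hat g\dto\Pi_{\mathcal H_\infty}(\sigma Y)$.
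\end{theorem}

The proof is in the Appendix. Corollary~\ref{cor:critical} computes an explicit limit.

\section{Proposed Methodology}\label{sec:method}

This section is deterministic. Throughout the paper $n$ is large, and $c,C>0$ denote constants that may change between occurrences. Unless $\eta^0$ is fixed, they depend only on the number of sinusoids and, in probabilistic statements, on $F$.

\subsection{Sinusoids as Solutions of Recurrences}

Let $(Sh)_t=h_{t+1}$ and $L=(S+S^{-1})/2$. For a polynomial $r$ of degree $m$ and $h\in\R^n$, identities involving $r(L)h$ are understood at $m<t\le n-m$. For $\theta\in[0,\pi]^m$, put
\[
V(\theta)=\ker\prod_{j=1}^m(L-\cos\theta_j),\qquad \mathcal V_m=\bigcup_\theta V(\theta).
\]
The space $V(\theta)$ has dimension $2m$ and contains all sums of sinusoids with frequencies $\theta_j$. It consists of these sums when the $\theta_j$ are distinct points of $(0,\pi)$. Also $T\subset V(\theta^0,\theta^0)$.

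For $\phi\in[0,\pi]$, define, by continuity at the endpoints,
\[
(G_\phi h)_t=2\sum_{u=1}^{t-1}\frac{\sin(\phi(t-u))}{\sin\phi}\,h_u .
\]
Direct substitution and a bound on the matrix entries give
\begin{equation}\label{eq:G}
(L-\cos\phi)G_\phi h=h,\qquad \|G_\phi\|\le2n\min\{n,1/\sin\phi\}.
\end{equation}

The next estimates are of a standard type. The averaging in (a) follows an idea of Chen, Kane, Price and Song \cite{CKPS}.

\begin{lemma}\label{lem:geom}
\begin{enumerate}
\item[(a)] If $h\in\mathcal V_m$, then $\|h\|_\infty\le Cn^{-1/2}\|h\|$.
\item[(b)] If $u$ and $z$ are sums of at most $m$ sinusoids whose frequency sets in $[0,\pi]$ are at distance at least $d>0$, then $|\ip uz|\le C(nd)^{-1}\|u\|\|z\|$.
\item[(c)] If $h\in V(\theta)$ and $n\|\theta-\theta'\|_\infty\le\tau\le1$, then $\operatorname{dist}(h,V(\theta'))\le C\tau\|h\|$. In particular, $\mathcal V_p$ lies in the closure of $s(\Theta)$.
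\end{enumerate}
\end{lemma}

\begin{proof}
(a) Extend $h$ to $\mathbb Z$ by its recurrence. For every integer $b\ge1$ it is annihilated by $\prod_j(S^b-e^{ib\theta_j})(S^b-e^{-ib\theta_j})$. The two extreme coefficients have modulus one, so for either sign
\[
|h_t|\le\sum_{r=1}^{2m}\binom{2m}{r}|h_{t\pm rb}|.
\]
Choose the sign pointing to the farther end of $\{1,\dots,n\}$. Average over $b\le(n-1)/(4m)$ and apply Cauchy--Schwarz.

(b) The product $\psi_t=u_tz_t$ is a combination of at most $4m^2$ sequences $e^{i\alpha t}$ with $d\le|\alpha|\le\pi$. For $b_\alpha=\lfloor\pi/|\alpha|\rfloor$ we have $|1-e^{ib_\alpha\alpha}|\ge1$. Hence $\psi$ is annihilated by
\[
\prod_\alpha\frac{S^{b_\alpha}-e^{ib_\alpha\alpha}}{1-e^{ib_\alpha\alpha}}=\sum_{r=0}^Bc_rS^r,
\qquad \sum_rc_r=1,\quad \sum_r|c_r|\le C,\quad B\le C/d.
\]
If $B<n$, then $\sum_rc_r\sum_{t=1+r}^{n-B+r}\psi_t=0$, and each inner sum differs from $\ip uz$ by at most $B\|\psi\|_\infty$. Thus $|\ip uz|\le CB\|\psi\|_\infty$. This is trivially true also for $B\ge n$. Now use (a).

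(c) It suffices to change one frequency at a time. Set $h'=h+(\cos\theta_1'-\cos\theta_1)G_{\theta_1'}h$. By \eqref{eq:G}, $(L-\cos\theta_1')h'=(L-\cos\theta_1)h$, so $h'\in V(\theta_1',\theta_2,\dots,\theta_m)$. Since
\[
|\cos\theta_1'-\cos\theta_1|\le(\tau/n)\sin\theta_1'+(\tau/n)^2,
\]
we get $\|h'-h\|\le4\tau\|h\|$.
\end{proof}

\subsection{An Exact Linearization}

Parameterizing frequencies by an annihilating polynomial goes back to Prony; see \cite{BM} for its use in likelihood fitting. The quantities \eqref{eq:w} are the Weierstrass corrections used in root finding. We combine these coordinates with the operator
\[
K_w=\sum_jw_j\sin(\theta_j^0)\,G_{\theta_j^0}.
\]
It is strictly lower triangular, so $I+K_w$ is invertible. By \eqref{eq:G},
\begin{equation}\label{eq:K}
\|K_{w(g)}\|\le2n\|w(g)\|_1\le\kappa\|g\|\quad(g\in T),\qquad \kappa:=2n\sum_jv_j .
\end{equation}

\begin{lemma}\label{lem:chart}
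Let $w\in\R^p$, $h\in\R^n$ and $g=(I+K_w)h$. Then
\[
q_w(L)(s^0+h)=0\quad\Longleftrightarrow\quad g\in T\ \text{ and }\ w(g)=w.
\]
In that case $\|g-h\|\le\kappa\|g\|\|h\|$. If also $\kappa\|h\|\le\frac12$, then $\|g\|\le2\|h\|$ and $\|g-h\|\le2\kappa\|h\|^2$. Finally, $D_k\ge1/\kappa$ for every $k\ge1$.
\end{lemma}

\begin{proof}
Let $s_j$ be the $j$th true sinusoid and $\dot s_j$ its derivative in frequency. On a sinusoid of frequency $\phi$, the operator $q(L)$ is multiplication by $q(\cos\phi)$. Differentiating at $\phi=\theta_j^0$ gives $q(L)\dot s_j=-\sin(\theta_j^0)q_j(x_j)s_j$. By \eqref{eq:w}, therefore,
\[
q_w(L)s^0=-q(L)\sum_jw_j\dot s_j.
\]
By \eqref{eq:G}, $q_w(L)h=q(L)(I+K_w)h$. Adding these identities gives
\[
q_w(L)(s^0+h)=q(L)\Bigl(g-\sum_jw_j\dot s_j\Bigr).
\]
The kernel of $q(L)$ is spanned by the amplitude columns of $J$. This proves the equivalence, and the norm bounds follow from \eqref{eq:K}.

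Suppose $s^0+h$ is a sum of $p-1$ sinusoids. It is annihilated by $r(L)$ for a monic $r$ of degree $p-1$, and hence by $(L-x)r(L)$ for every real $x$. The corresponding vectors $w$, and so the vectors $g$, are unbounded as $x\to\infty$. Since $(1-\kappa\|h\|)\|g\|\le\|h\|$, we must have $\kappa\|h\|\ge1$. Thus $D_k\ge D_1\ge1/\kappa$.
\end{proof}

No closeness of the parameters is assumed in this lemma. To every $\eta\in\Theta$ we can associate $h=s(\eta)-s^0$, the vector $w$ with $q_w=\prod_j(x-\cos\theta_j)$, and $g=(I+K_w)h\in\mathcal H$. We write $\hat g$ for the vector associated with $\hat\eta$.

\subsection{Recovering the Parameters}

Put $|w|_*=\max_j|w_j|/\delta_j$ and $\mu=\max_jv_j/\delta_j$. Then $|w(g)|_*\le\mu\|g\|$ and $\kappa\le2p\mu$.

\begin{lemma}\label{lem:roots}
\begin{enumerate}
\item[(a)] If $|w|_*\le c$, the roots of $q_w$ are $\cos\theta_j$ with $0<\theta_1<\dots<\theta_p<\pi$, and $|\theta_j-\theta_j^0-w_j|\le C|w|_*|w_j|$.
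\item[(b)] Let $h,g$ be associated with $\eta\in\Theta$, and put $d=\eta-\eta^0$. If $\mu\|h\|\le c$, then
\[
|\theta_j-\theta_j^0-w_j(g)|\le C\mu v_j\|h\|^2,\qquad \|h-Jd\|\le C\beta\|h\|\|Jd\|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\sin\theta_j^0\ge2\delta_j/\pi$, Taylor's theorem gives
\begin{equation}\label{eq:cos}
x_j-\cos\phi=(\phi-\theta_j^0)\sin(\theta_j^0)\bigl(1+\vartheta|\phi-\theta_j^0|/\delta_j\bigr),\qquad|\vartheta|\le\pi/4.
\end{equation}
Put $\gamma_j=\delta_j\sin\theta_j^0$. Taking $\phi=\theta_j^0\pm\delta_j$ shows that $x_j$ is at distance at least $\gamma_j/5$ from $\cos(\theta_j^0\pm\delta_j)$, and hence from $\pm1$ and from every other $x_k$. The intervals $I_j=[x_j-\gamma_j/15,\,x_j+\gamma_j/15]$ are therefore disjoint and lie in $(-1,1)$. Moreover, $|x-x_k|\ge2\gamma_k/15$ for $x\in I_j$ and $k\ne j$. On $I_j$,
\[
\frac{q_w(x)}{q_j(x)}=(x-x_j)\Bigl(1+\sum_{k\ne j}\frac{w_k\sin\theta_k^0}{x-x_k}\Bigr)+w_j\sin\theta_j^0,
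\]
and the sum is $O(|w|_*)$. For small $c$, this function changes sign on $I_j$. Its root $\cos\theta_j$ satisfies $|\theta_j-\theta_j^0|\le\delta_j$ and
\[
x_j-\cos\theta_j=w_j\sin(\theta_j^0)\bigl(1+O(|w|_*)\bigr).
\]
Now \eqref{eq:cos} gives first $|\theta_j-\theta_j^0|\le C|w_j|$ and then the claim.

(b) Lemma~\ref{lem:chart} gives $\|g\|\le2\|h\|$. Part (a) then yields the first bound, and also $|d_{\theta_j}|\le Cv_j\|h\|$. Expanding each sinusoid,
\[
\|h-Jd\|\le n^{3/2}\sum_j|d_{\theta_j}|\bigl(\|(d_{A_j},d_{B_j})\|+n\rho_j|d_{\theta_j}|\bigr).
\]
The bracket is at most $(a_j+n\rho_jv_j)\|Jd\|$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Clustered Frequencies}

\begin{corollary}\label{cor:cluster}
Suppose the $2p$ points $\pm\theta_j^0$ of $\R/2\pi\mathbb Z$ are at least $\Delta/n$ apart, where $\Delta\le1$, and each has at most $\ell-1$ others at distance less than $1/n$. Then
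\begin{equation}\label{eq:crb}
\rho_jv_j\le Cn^{-3/2}\Delta^{-(2\ell-2)},\qquad a_j\le Cn^{-1/2}\Delta^{-(2\ell-1)}.
\end{equation}
Assume also (E1) and $\sqrt{n/\log n}\,\rho\Delta^{2\ell-2}\to\infty$, where $\rho=\min_j\rho_j$. Then Theorem~\ref{thm:limit} applies. Moreover, \eqref{eq:normal} holds if $\sqrt n\rho\Delta^{2\ell-1}\to\infty$, and \eqref{eq:joint} holds if $\sqrt n\rho\Delta^{4\ell-3}\to\infty$.
\end{corollary}

\begin{proof}
Write $g=Jd$ as $g_t=\sum_\zeta(\alpha_\zeta+\alpha_\zeta't)\zeta^t$, summing over the nodes $e^{\pm i\theta_k^0}$. Fix $\zeta=e^{i\theta_j^0}$. Then $2|\alpha_\zeta|=\|(d_{A_j},d_{B_j})\|$ and $2|\alpha_\zeta'|=\rho_j|w_j(g)|$.

For another node $\zeta'$ at angular distance $\phi$, take $b=\lfloor\min\{n/(8p),\pi/\phi\}\rfloor$. Then $|\zeta^b-(\zeta')^b|\ge c\min\{1,n\phi\}$. Let $W(S)$ be the product of the factors $(S^b-(\zeta')^b)^2$ over these nodes. It has degree at most $n/2$, and the sum of the moduli of its coefficients is bounded. Also
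\[
|W(\zeta)|\ge c\Delta^{2\ell-2},\qquad |W'(\zeta)/W(\zeta)|\le Cn/\Delta.
\]
By Lemma~\ref{lem:geom}(a), for $1\le t\le n/2$,
\[
|(\alpha_\zeta+\alpha_\zeta't)W(\zeta)+\alpha_\zeta'\zeta W'(\zeta)|=|(W(S)g)_t|\le Cn^{-1/2}\|g\|.
\]
Comparing $t=1$ and $t=\lfloor n/2\rfloor$ bounds $\alpha_\zeta'$, and then $t=1$ bounds $\alpha_\zeta$. This proves \eqref{eq:crb}.

The additional hypothesis gives $\kappa\sqrt{\log n}\to0$, so (D+) holds by Lemma~\ref{lem:chart}. The last two conditions imply (R) and $\beta\to0$ respectively, by \eqref{eq:crb} and $\delta_j\ge\Delta/(2n)$. The second of them implies the first.
\end{proof}

\subsection{Fixed Parameters}

\begin{corollary}\label{cor:fixed}
Let $\eta^0$ be fixed and assume (E1). The vectors
\[
\bigl(\sqrt n(\hat A_j-A_j^0),\ \sqrt n(\hat B_j-B_j^0),\ n^{3/2}(\hat\theta_j-\theta_j^0)\bigr),\qquad j=1,\dots,p,
\]
converge jointly to independent centered normal vectors. With $A=A_j^0$ and $B=B_j^0$, the $j$th covariance matrix is
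\[
\frac{1}{4f^2(A^2+B^2)}
\begin{pmatrix}2A^2+8B^2&-6AB&12B\\-6AB&8A^2+2B^2&-12A\\12B&-12A&24\end{pmatrix}.
\]
\end{corollary}

\begin{proof}
Corollary~\ref{cor:cluster} with $\ell=\Delta=1$ gives \eqref{eq:joint}. Divide the columns of $J$ by $\sqrt n,\sqrt n,n^{3/2}$. By summation by parts, their Gram matrix tends to the block diagonal matrix with blocks
\[
\begin{pmatrix}1/2&0&-B/4\\0&1/2&A/4\\-B/4&A/4&(A^2+B^2)/6\end{pmatrix}.
\]
Invert these blocks.
\end{proof}

This is the classical form of the covariance \cite{Walker}. The diagonal matrix in Theorem~2 of \cite{NK} results from omitting the entries $-B/4$ and $A/4$. It understates the frequency variance by a factor of four.

\subsection{The Exact Threshold for Equally Spaced Cosines}

\begin{corollary}\label{cor:critical}
Assume (E2). Let $p\ge2$, $A_j^0=0$, $B_j^0=1$ and $\theta_j^0=\pi/2+j\Delta/n$, where $0<\Delta\le1$. Then $v_j\asymp n^{-3/2}\Delta^{-(2p-2)}$, and \eqref{eq:normal} holds if and only if $n^{1/(4p-2)}\Delta\to\infty$.

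If instead $\sigma nv_1/\Delta\to\lambda\in(0,\infty)$, so that $\Delta\asymp n^{-1/(4p-2)}$, then the variables $(n/\Delta)(\hat\theta_j-\pi/2)$ converge jointly in distribution to the ordered solutions $y$ of
\[
\lambda Y\sum_{j=1}^p\binom{p-1}{j-1}^2\frac1{y-j}=1,\qquad Y\sim\mathcal N(0,1).
\]
\end{corollary}

For two cosines, the critical spacing is $n^{-7/6}$ and the limits are $\frac32+\lambda Y\pm(\lambda^2Y^2+\frac14)^{1/2}$.

\begin{proof}
Let $g_t$ be the divided difference of $\phi\mapsto\cos(\phi t)$ at the doubled nodes $\theta_1^0,\theta_1^0,\dots,\theta_p^0,\theta_p^0$. Then $g\in T$, $|g_t|\le t^{2p-1}$, and $w_j(g)=\prod_{k\ne j}(\theta_j^0-\theta_k^0)^{-2}$. Hence
\[
v_j\ge|w_j(g)|/\|g\|\ge cn^{-3/2}\Delta^{-(2p-2)},
\]
which matches \eqref{eq:crb} with $\ell=p$. So (R) is equivalent to $\sqrt n\Delta^{2p-1}\to\infty$. Whenever $\Delta\ge cn^{-1/(4p-2)}$, we have $\kappa=O(n^{-1/(4p-2)})$, and (D+) holds. Theorem~\ref{thm:normal} gives the stated equivalence.

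In the critical case, put $\zeta_j=e^{i\theta_j^0}$, $b=\lfloor n/(4p)\rfloor$ and $m_j=\prod_{k\ne j}(j-k)$. For $0\le r\le p-2$, let
\[
W_r(S)=(S^b-i^b)^r\prod_{k=1}^p(S^b-\zeta_k^b)(S-\bar\zeta_k)^2.
\]
For every $g\in T$, we have $(W_r(S)g)_1=\frac i2\sum_jw_j(g)\zeta_j^2W_r'(\zeta_j)$. Since $\zeta_j^b=i^be^{ijb\Delta/n}$,
\[
\zeta_j^2W_r'(\zeta_j)=\Gamma_r\bigl(j^rm_j+O(\Delta)\bigr),\qquad|\Gamma_r|\asymp n\Delta^{p-1+r},
\]
with $\Gamma_r$ independent of $j$. Lemma~\ref{lem:geom}(a) now gives $|\sum_jj^rm_jw_j(g)|\le C\Delta v_1\|g\|$. The kernel of the matrix $(j^r)_{0\le r\le p-2,\,1\le j\le p}$ is spanned by $(1/m_j)_j$. Therefore
\[
w_j(g)=\binom{p-1}{j-1}^2w_1(g)+O(\Delta v_1\|g\|).
\]
Take $g=\sigma P\xi$, so that $nw_1(g)/\Delta\dto\lambda Y$. The polynomial $(-n/\Delta)^pq_{w(g)}(-y\Delta/n)$ converges in distribution to
\[
\prod_k(y-k)-\lambda Y\sum_j\binom{p-1}{j-1}^2\prod_{k\ne j}(y-k).
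\]
By interlacing, this polynomial has $p$ simple real roots. Hence $\sigma P\xi\in\mathcal H$ with probability tending to one, and Theorem~\ref{thm:limit} gives $\hat g=\sigma P\xi+o_P(1)$. The rescaled $q_{w(\hat g)}$ thus has the same limit. Continuity of the roots completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conc}

The normal approximation for LAD frequency estimates has exactly two obstructions: the fit may trade components for noise peaks, or a standard error may reach the resolution scale. Conditions (D) and (R) exclude these two events, and Theorem~\ref{thm:limit} describes the estimator beyond the second threshold as long as $nv_j\to0$.

The condition $\beta\to0$ for joint normality with the amplitudes is only shown to be sufficient. The results concern the global fit with independent errors and known $p$. They do not show that the coordinate descent algorithm of \cite{NK} finds that fit.

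\section*{Appendix}

Under (E1), we divide the data by $\sigma$, so that $\sigma=1$ and $f=\frac12$. The $\xi_t$ are then independent uniform signs. Define
\[
Z(h)=2\sum_{t=1}^n\bigl(|\varepsilon_t-h_t|-|\varepsilon_t|\bigr),\qquad \Psi(h)=\|h\|^2-2\ip\xi h .
\]
The function $Z$ is convex and $Z(0)=0$. By the definition of $\hat\eta$ and Lemma~\ref{lem:geom}(c),
\begin{equation}\label{eq:opt}
Z(\hat h)\le\inf\{Z(h):s^0+h\in\mathcal V_p\}+o(1)\le o(1).
\end{equation}
Lemma~\ref{lem:geom}(a) and Lindeberg's theorem show that
\begin{equation}\label{eq:clt}
\ip\xi u\dto\mathcal N(0,1)\quad\text{for any deterministic unit vectors }u\in\mathcal V_m .
\end{equation}
By Cram\'er--Wold, $P\xi$ is asymptotically standard normal in orthonormal coordinates on $T$.

\subsection*{Two Uniform Estimates}

For $\Omega\subset[0,\pi]^m$, let
\[
U(\Omega)=\{h\in V(\theta):\theta\in\Omega,\ \|h\|\le1\},\qquad M(\Omega)=\sup_{h\in U(\Omega)}\ip\xi h.
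\]
Suppose $\Omega$ is covered by $N$ cubes of side $1/n$. Take a frequency grid of mesh $c\tau/n$ and a net of a ball in each corresponding $V(\theta)$. Lemma~\ref{lem:geom}(c) shows that $U(\Omega)$ has a $\tau$-net of size at most
\begin{equation}\label{eq:net}
N_\tau=N(C/\tau)^{3m},\qquad0<\tau\le1.
\end{equation}

\begin{lemma}\label{lem:sup}
Under (E1), $\PP\{M(\Omega)>\sqrt{2\log N}+C+x\}\le e^{-x^2/8}$ for all $x>0$.
\end{lemma}

\begin{proof}
Dudley's chaining bound, started at $\tau_0=1/\log(eN)$, gives
\[
\E M(\Omega)\le\sqrt{2\log N_{\tau_0}}+C\int_0^{\tau_0}\sqrt{\log N_\tau}\,d\tau\le\sqrt{2\log N}+C.
\]
A convex $1$-Lipschitz function of independent $[-1,1]$-valued variables exceeds its mean by $x$ with probability at most $e^{-x^2/8}$ \cite[Theorem 6.10]{BLM}. This applies to $M(\Omega)$.
\end{proof}

Let $\mathcal B_r$ be the set of frequencies within $r/n$ of some $\theta_j^0$. For fixed $r$ and $m$, the lemma gives
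\begin{equation}\label{eq:local}
M(\mathcal B_r^m)=O_P(1).
\end{equation}

\begin{lemma}\label{lem:quad}
Under (E1), there are numbers $\omega_n\to0$ such that, with probability at least $1-n^{-2}$,
\[
|Z(h)-\Psi(h)|\le\omega_n\|h\|^2+n^{-1/5}\quad\text{for all }h\in\mathcal V_{2p}\text{ with }\|h\|\le\log n.
\]
Under (E2), $\omega_n=O(1/\sqrt{\log n})$.
\end{lemma}

\begin{proof}
Knight's identity \cite{Knight} gives $Z(h)+2\ip\xi h=\sum_tr_t$, where
\[
r_t=4\int_0^{h_t}\bigl(\mathbf 1\{\varepsilon_t\le x\}-\mathbf 1\{\varepsilon_t\le0\}\bigr)dx,\qquad
0\le r_t\le4|h_t|\mathbf 1\{|\varepsilon_t|\le|h_t|\}.
\]
Here $\|h\|_\infty\le b:=Cn^{-1/2}\log n$. Set $\omega_n=\sup_{0<|x|\le b}|(2F(x)-1)/x-1|$, which has the stated orders. Then
\[
\Bigl|\sum_t\E r_t-\|h\|^2\Bigr|\le\omega_n\|h\|^2,\qquad\sum_t\E r_t^2\le Cn^{-1/2}\log^3n.
\]
By Bernstein's inequality, $|\sum_t(r_t-\E r_t)|$ exceeds $n^{-1/5}/2$ with probability at most $2\exp(-cn^{1/10}/\log^3n)$. This centered sum is $8\sqrt n$-Lipschitz in $h$. By \eqref{eq:net}, the set of $h$ in question has a $1/n$-net of size at most $n^C$. A union bound finishes the proof.
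\end{proof}

\subsection*{Proof of Theorem~\ref{thm:cons} (Strong Consistency)}

\paragraph{Unique median.}
Fix $\gamma>0$ and let $h\in\mathcal V_{2p}$ have norm $\gamma\sqrt n$. Since $\|h\|_\infty\le C\gamma$, at least $cn$ entries have modulus at least $\gamma/2$. The function
\[
\E(|\varepsilon_1-a|-|\varepsilon_1|)=\int_0^a(2F(x)-1)\,dx
\]
is nonnegative, and is bounded away from zero for $|a|\ge\gamma/2$. Hence $\E Z(h)\ge c_\gamma n$. By Hoeffding's inequality and \eqref{eq:net}, $Z(h)\ge c_\gamma n/2$ for all such $h$, outside an event of probability at most $n^Ce^{-c_\gamma'n}$.

The set $\mathcal V_{2p}$ is a cone containing $\hat h$, and $Z(\lambda h)\ge\lambda Z(h)$ for $\lambda\ge1$. So \eqref{eq:opt} and Borel--Cantelli give $\|\hat h\|<\gamma\sqrt n$ eventually, almost surely.

\paragraph{Fixed parameters.}
By \eqref{eq:crb}, the quantities $nv_j$, $a_j$, $\mu$ and $\beta$ are $O(n^{-1/2})$. Lemma~\ref{lem:roots}(b) gives $\|J(\hat\eta-\eta^0)\|\le2\|\hat h\|$ eventually. The bound follows from the definitions of $a_j$ and $v_j$.

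\paragraph{Rate under (E1).}
By Lemma~\ref{lem:sup}, $M([0,\pi]^{2p})\le C_0\sqrt{\log n}$ with probability at least $1-n^{-2}$. On this event and that of Lemma~\ref{lem:quad}, we have $Z(h)\ge\|h\|^2/2$ whenever $h\in\mathcal V_{2p}$ and $\|h\|=8C_0\sqrt{\log n}$. The same convexity argument gives $\|\hat h\|\le8C_0\sqrt{\log n}$ eventually, almost surely. \qed

\medskip
Lemma~\ref{lem:quad} therefore applies to $\hat h$. By \eqref{eq:opt}, with probability tending to one,
\begin{equation}\label{eq:basic}
(1-\omega_n)\|\hat h\|^2\le2\ip\xi{\hat h}+1.
\end{equation}

\subsection*{Proof of Theorem~\ref{thm:rate} (Parametric Rate)}

By \eqref{eq:local} and \eqref{eq:basic}, (ii) implies (i).

\paragraph{Near and far components.}
Fix a large constant $r$. One of the intervals $(ir,(i+1)r]$, $0\le i\le p$, contains none of the $p$ numbers $n\min_k|\hat\theta_j-\theta_k^0|$. Take the first such interval. Call a fitted component \emph{near} if its number lies below the interval, and \emph{far} otherwise.

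Let $z$ be the sum of the far components, let $k$ be their number, and put $u=\hat h-z$. If $k\ge1$, then $\|u\|\ge D_k$. Also
\[
\ip\xi u\le M_0\|u\|,\qquad M_0:=M(\mathcal B_{pr}^{2p})=O_P(1).
\]
The frequencies of $u$ and $z$ are at least $r/n$ apart. By Lemma~\ref{lem:geom}(b), we can choose $r$ so that $|\ip uz|\le\gamma_0\|u\|\|z\|$, where $\gamma_0\in(0,1)$ satisfies $(1-\gamma_0)^2>1-1/(2p)$.

\paragraph{Sufficiency of the detection condition.}
Suppose $k\ge1$. Let $\gamma\le\gamma_0$ and $M\ge0$ satisfy $|\ip uz|\le\gamma\|u\|\|z\|$ and $\ip\xi z\le M\|z\|$. With $\lambda=(1-\omega_n)(1-\gamma)$, inequality \eqref{eq:basic} gives
\[
\lambda(\|u\|^2+\|z\|^2)\le2M_0\|u\|+2M\|z\|+1.
\]
Multiplying by $\lambda$ and completing squares gives $(\lambda\|u\|-M_0)^2\le M_0^2+M^2+1$. Hence
\begin{equation}\label{eq:D}
\lambda D_k\le M+2M_0+1.
\end{equation}
There are two cases.

First suppose that some far frequency is within $n^{-1/2}$ of a true frequency. The far frequencies then lie in a deterministic set covered by $Cn^{k-1/2}$ cubes. By Lemma~\ref{lem:sup}, we may take $M=\sqrt{(2k-1)\log n}+O_P(1)$ and $\gamma=\gamma_0$. Since $(2k-1)/(1-\gamma_0)^2<2k$, inequality \eqref{eq:D} has probability tending to zero under (D) or (D+).

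Otherwise, Lemma~\ref{lem:geom}(b) allows $\gamma=O(n^{-1/2})$, and Lemma~\ref{lem:sup} allows $M=\sqrt{2k\log n}+O_P(1)$. Then \eqref{eq:D} implies
\[
D_k\le\sqrt{2k\log n}+O_P\bigl(1+\omega_n\sqrt{\log n}\bigr).
\]
This has probability tending to zero under (E2) and (D), and also under (E1) and (D+).

Summing over $k=1,\dots,p$, we obtain
\begin{equation}\label{eq:near}
\PP\{\hat\theta_j\in\mathcal B_{pr}\text{ for all }j\}\to1,
\end{equation}
which implies (ii).

\paragraph{Necessity of the detection condition.}
Assume (E2) and (i). Then $\|u\|$ and $\|z\|$ are $O_P(1)$. Doubling the far amplitudes keeps the fit in the model, so \eqref{eq:opt} and Lemma~\ref{lem:quad} give
\[
\|z\|^2+2\ip{\hat h}z-2\ip\xi z=\Psi(\hat h+z)-\Psi(\hat h)\ge-o_P(1).
\]
Thus $\ip\xi{\hat h}\le O_P(1)$ and $Z(\hat h)\ge-O_P(1)$. By \eqref{eq:opt},
\begin{equation}\label{eq:inf}
\inf\{Z(h):s^0+h\in\mathcal V_p\}\ge-O_P(1).
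\end{equation}

Suppose (D) fails. Along a subsequence, there are fixed $k\ge1$ and $C_1\ge0$, and deterministic vectors $u'$, such that $s^0+u'$ is a sum of $p-k$ sinusoids and
\[
0<\|u'\|\le\Lambda+C_1,\qquad\Lambda:=\sqrt{2k\log n}.
\]
Choose $k$ disjoint intervals of length $c$ in $(0,\pi)$, at distance at least $c$ from the frequencies of $u'$. For the Fourier frequencies $\phi\in(2\pi/n)\mathbb Z$ in these intervals, the vectors $e_\phi=(\sqrt{2/n}\cos\phi t)_t$ are orthonormal.

We use the following case of \cite[Proposition 2.1]{CCK}. Let $X_1,\dots,X_n\in\R^N$ be independent and centered, with uniformly bounded entries, and let each coordinate of $n^{-1/2}\sum_tX_t$ have variance one. Then the probability that this sum lies in any given rectangle differs from that of the centered Gaussian vector with the same covariance by at most $C(\log^7(Nn)/n)^{1/6}$.

Apply this to $X_t=(\sqrt2\,\xi_t\cos\phi t)_\phi$. The maximum of $cn$ independent standard normal variables exceeds $b:=\sqrt{2\log n}-1$ with probability tending to one. So, with probability tending to one, each interval contains a Fourier frequency $\phi_i$ with $\ip\xi{e_{\phi_i}}\ge b$.

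Put $z'=b\sum_{i\le k}e_{\phi_i}$. Then $s^0+u'+z'\in\mathcal V_p$ and $\Psi(z')\le-kb^2$. By Lemma~\ref{lem:geom}(b), $\ip{u'}{z'}=o(1)$. Lemma~\ref{lem:quad} and (E2) give, with probability tending to one,
\[
Z(u'+z')\le\|u'\|^2-2\ip\xi{u'}-\Lambda^2+C_2\Lambda .
\]
Fix $y>C_1+C_2$. By \eqref{eq:clt}, the event $\ip\xi{u'}\ge y\|u'\|$ has positive limiting probability. On this event, convexity of $x\mapsto x^2-2yx$ on $[0,\Lambda+C_1]$ bounds the right side by
\[
\max\{0,\ (\Lambda+C_1)^2-2y(\Lambda+C_1)\}-\Lambda^2+C_2\Lambda\to-\infty .
\]
This contradicts \eqref{eq:inf}. \qed

\subsection*{Proof of Theorem~\ref{thm:limit} (Limit Law Without Resolution)}

\paragraph{The estimator.}
We have $\kappa\to0$ and $\|\hat h\|=O_P(1)$. Lemma~\ref{lem:chart} gives $\|\hat g-\hat h\|=o_P(1)$. This difference belongs to $V(\hat\theta,\theta^0,\theta^0)$, so \eqref{eq:near} and \eqref{eq:local} give $\ip\xi{\hat g-\hat h}=o_P(1)$. By Lemma~\ref{lem:quad},
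\begin{equation}\label{eq:Zhat}
Z(\hat h)=\Psi(\hat g)+o_P(1).
\end{equation}

\paragraph{A competitor.}
Let $g^*=\Pi_{\mathcal H}(P\xi)$ and $w^*=w(g^*)$. Since $0\in\mathcal H$, we have $\|g^*\|\le2\|P\xi\|=O_P(1)$. By \eqref{eq:K}, the vector $h^*=(I+K_{w^*})^{-1}g^*$ satisfies $\|h^*-g^*\|=o_P(1)$. By Lemma~\ref{lem:chart}, $s^0+h^*\in V(\theta^*)$, where the $\cos\theta_j^*$ are the roots of $q_{w^*}$.

A root $\cos\phi$ that differs from every $x_j$ satisfies
\[
\sum_j\frac{w_j^*\sin\theta_j^0}{\cos\phi-x_j}=-1.
\]
The product formula for a difference of cosines and concavity of the sine give $|\cos\phi-x_j|\ge|\phi-\theta_j^0|\sin(\theta_j^0)/\pi$. Hence $\min_j|\phi-\theta_j^0|\le\pi\|w^*\|_1=o_P(1/n)$. The argument for \eqref{eq:Zhat} now gives $Z(h^*)=\Psi(g^*)+o_P(1)$.

\paragraph{Passage to the limit.}
On $T$ we have $\Psi(g)=\|g-P\xi\|^2-\|P\xi\|^2$. So \eqref{eq:opt} yields
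\begin{equation}\label{eq:proj}
\|\hat g-P\xi\|\le\operatorname{dist}(P\xi,\mathcal H)+o_P(1).
\end{equation}
Identify $T$ isometrically with $\R^{3p}$. By Arzel\`a--Ascoli, every subsequence has a further subsequence along which $\operatorname{dist}(\cdot,\mathcal H)$ converges locally uniformly. The limit is the distance to its own zero set $\mathcal H_\infty$, because nearest points to any given point stay bounded.

Almost every $y$ has a unique nearest point in $\mathcal H_\infty$, since this holds wherever the Lipschitz distance function is differentiable. Let $y$ be such a point and let $y_n\to y$. If $g_n\in\mathcal H$ and $\|g_n-y_n\|\le\operatorname{dist}(y_n,\mathcal H)+o(1)$, then $g_n$ is bounded and each of its limit points is that nearest point.

Apply the Skorokhod representation to $P\xi$ and the remainder in \eqref{eq:proj}. It follows that $\hat g$ and $g^*$ converge jointly to the same limit $\Pi_{\mathcal H_\infty}(Y)$. Since the initial subsequence was arbitrary, $\|\hat g-g^*\|=o_P(1)$. \qed

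\subsection*{Proof of Theorem~\ref{thm:normal} (Asymptotic Normality)}

\paragraph{Sufficiency.}
Condition (R) says that $\mu\to0$, and it implies $nv_j\to0$. By Lemma~\ref{lem:roots}(a), $\mathcal H$ contains the ball of radius $c/\mu$ about $0$ in $T$. Theorem~\ref{thm:limit} thus shows that $\hat g$ and $\hat h$ both equal $P\xi+o_P(1)$. Lemma~\ref{lem:roots}(b) gives
\[
\hat\theta_j-\theta_j^0=w_j(P\xi)+o_P(v_j).
\]
As $w_j/v_j$ has norm one on $T$, \eqref{eq:clt} proves \eqref{eq:normal}. By \eqref{eq:Zhat}, $-Z(\hat h)=\|P\xi\|^2+o_P(1)$, which gives the $\chi^2$ limit.

If $\beta\to0$, Lemma~\ref{lem:roots}(b) also gives $J(\hat\eta-\eta^0)=P\xi+o_P(1)$. The columns of $J(J^\top J)^{-1/2}$ form an orthonormal basis of $T$, and \eqref{eq:joint} follows.

\paragraph{Necessity: reduction to frequency gaps.}
Assume (E2) and \eqref{eq:normal}. Theorem~\ref{thm:rate} gives (D), and hence \eqref{eq:near}. So, with probability tending to one, $(\hat\theta_j-\theta_j^0)/v_j$ lies in a deterministic union of $p$ intervals, each of length $2pr/(nv_j)$. Its distribution function converges uniformly to the standard normal one, which forces $nv_j\to0$. Theorem~\ref{thm:limit} therefore applies, and
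\begin{equation}\label{eq:tail}
|w_j(\hat g)|/v_j\le\|\hat g\|\le2\|P\xi\|+o_P(1).
\end{equation}

Since $\hat\theta_j\in[0,\pi]$, normality also forces $v_j=o(\sin\theta_j^0)$. Put $\hat x_j=\cos\hat\theta_j$ and $\nu_j=v_j\sin\theta_j^0$. By Taylor's theorem,
\[
X_j:=(x_j-\hat x_j)/\nu_j\dto\mathcal N(0,1).
\]
Formula \eqref{eq:w} becomes the exact identity
\begin{equation}\label{eq:prod}
\frac{w_j(\hat g)}{v_j}=X_j\prod_{k\ne j}\frac{x_j-\hat x_k}{x_j-x_k}
=X_j\prod_{k\ne j}\Bigl(1+\frac{\nu_kX_k}{x_j-x_k}\Bigr).
\end{equation}

Suppose (R) fails. By the preceding bounds, $|\theta_j^0-\theta_k^0|=O(v_j)$ along a subsequence, for some $j\ne k$ in $\{1,\dots,p\}$. Then $|x_j-x_k|=O(\nu_j)$. Pass to a further subsequence on which all the ratios $\nu_j/|x_j-x_k|$ converge in $[0,\infty]$. Call $(j,k)$ \emph{close} if the limit is positive. At least one pair is close.

Closeness is symmetric. Indeed, the estimates are ordered, so
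\[
0\le\frac{\hat x_j-\hat x_k}{x_j-x_k}=1+\frac{\nu_kX_k-\nu_jX_j}{x_j-x_k}.
\]
If $\nu_j=o(|x_j-x_k|)$, this inequality and the asymptotic normality of $X_k$ force $\nu_k=o(|x_j-x_k|)$.

\paragraph{Necessity: comparison of tails.}
Let $j$ be the smallest index that belongs to a close pair. If $k$ is not close to $j$, its factor in \eqref{eq:prod} tends to one in probability. If $k$ is close to $j$, then $k>j$, so $x_k<x_j$ and $\hat x_k\le\hat x_j$. On the event $X_j>y$, where $y\ge1$ is fixed, its factor is at least $y\nu_j/(x_j-x_k)$.

There is at least one factor of the second kind. Hence there is $c'>0$, independent of $y$, such that along the subsequence
\[
\liminf_n\PP\{w_j(\hat g)/v_j\ge c'y^2\}\ge\PP\{\mathcal N(0,1)>y\}.
\]
By \eqref{eq:tail}, the left side is at most $\PP\{\chi^2_{3p}\ge(c')^2y^4/4\}$. As $y\to\infty$, this decays exponentially in $y^4$, whereas the right side decays exponentially in $y^2$. This contradiction proves (R). \qed

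\end{document}
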